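# Exact Optimization with Ordering Constraints in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*— The five-part model of Liu, Veksler and Samarabandu labels an image with a rectangular center and four surrounding parts, and its energy can be minimized in polynomial time. We ask whether this remains true for volumes. The same ordering constraints in $d$ dimensions give $2d+1$ parts, and the known exact methods then have exponentially many cases to examine. We show that every feasible labeling with a nonempty center is a sequence of nested frames, each involving only two axes. For every fixed $d$, this yields the global minimum over such labelings of a cubic grid with $N$ voxels in $O(N^2\log N)$ arithmetic operations, for arbitrary data terms and Potts weights. We also give evidence that the exponent is the right one. For any fixed $d\ge3$, an $O(N^{2-\varepsilon})$ algorithm would decide satisfiability of Boolean formulas of subexponential size exponentially faster than exhaustive search.**

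***Index Terms*— Energy minimization, ordering constraints, volume labeling, dynamic programming, Monge matrices.**

## I. Introduction

Ordering constraints restrict where one label may appear relative to another. In the five-part model of Liu, Veksler and Samarabandu [1], they force a "center" region to be a rectangle, surrounded by "left", "right", "top" and "bottom" regions. The model is used there for geometric scene labeling and as a shape prior. The $\alpha$-expansion algorithm [2] handles it poorly, and [1] develops order-preserving moves instead.

The authors of [1] also observe that their constraints make the Potts energy tractable: trying polynomially many of their moves finds the best labeling with a nonempty center. Felzenszwalb and Veksler [3] obtained an $O(N^{1.5})$ dynamic program for a square image with $N$ pixels. Bai *et al.* [4] achieved the same time with linear memory.

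These methods rely on the image being two-dimensional. The constraints themselves make sense in any dimension. In a volume they describe a box surrounded by six parts, such as the free space of a room with its walls, floor and ceiling. Is this seven-part model still tractable?

We know of no subexponential exact algorithm for it. Graph cuts optimize multi-label models exactly in any dimension [5], [6], but they need a submodular energy, and no ordering of the labels makes even the five-part energy submodular [1]. Strekalovskiy and Cremers [7] treat general ordering constraints by convex relaxation, which does not guarantee an optimal labeling.

We show that the model is tractable in every fixed dimension, with an exponent that does not grow with the dimension. Throughout, the center is required to be nonempty, as in the exact method of [1]. The reason for tractability is structural. A labeling can be built by removing slices from the faces of the volume, except that some slices may block each other cyclically. We prove that a group of mutually blocking slices involves only two axes. A multiscale search then handles all such groups in total time $O(N^2\log N)$. Its last step uses Monge matrix searching [8], in the manner of algorithms for grid and planar shortest paths [9], [10].

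For $d=2$ the algorithms of [3], [4] are faster than ours. For $d\ge3$ we show that improving our exponent would give a much faster algorithm for formula satisfiability. We follow the approach of Abboud *et al.* [11], who proved such a statement for edit distance with recursive AND and OR gadgets. Our gadgets are specific to the ordering constraints.

Sec. II defines the model. Sec. III proves the decomposition into frames, and Sec. IV gives the algorithm. Sec. V contains the reduction from formula satisfiability.

## II. The $(2d+1)$-Part Model

Fix $d\ge2$. The set of voxels is $\mathcal P=\{1,\dots,n\}^d$, and $N=n^d$. Constants in $O(\cdot)$ may depend on $d$. The labels are the center $C$ and $2d$ *sides*, namely $i^-$ and $i^+$ for each axis $i$. We write $\bar s$ for the side opposite to $s$, and $s\perp t$ if $s$ and $t$ belong to different axes.

For neighbors $p$ and $q=p+e_i$, the pair $(f_p,f_q)$ is *allowed* if one of the following holds:

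- $f_p=f_q$;
- $f_p=i^-$ and $f_q\ne i^+$;
- $f_q=i^+$ and $f_p\neq i^-$.

For $d=2$ these are exactly the finite entries of Table I in [1]. A labeling $f$ is *feasible* if all neighboring pairs are allowed and some voxel has label $C$. We minimize

$$E(f)=\sum_p D_p(f_p)+\sum_{(p,q)\in\mathcal N}w_{pq}[f_p\ne f_q]+\Phi(f^{-1}(C)) \tag{1}$$

over feasible labelings. Here $\mathcal N$ is the set of neighboring pairs and $[\cdot]$ is an indicator. The data terms $D_p$ and weights $w_{pq}$ are arbitrary reals. The optional term $\Phi$ is any function of the center that can be evaluated in constant time on boxes. It covers the analogue of the rectangle prior of [1], which charges only the boundary of the center. Arithmetic operations and comparisons have unit cost.

On allowed pairs with $q=p+e_i$,

$$[f_p\ne f_q]=[f_p=i^-]-[f_q=i^-]+[f_q=i^+]-[f_p=i^+]. \tag{2}$$

The smoothness terms can therefore be absorbed into the data terms. Up to an additive constant,

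$$E(f)=\sum_p U_p(f_p)+\Phi(f^{-1}(C)),\qquad U_p(C)=0,$$

where $U$ is computable in linear time.

The *depth* of a voxel from a side is $\delta_{i^-}(p)=p_i$ or $\delta_{i^+}(p)=n+1-p_i$. For a vector $c$ of nonnegative integers indexed by the sides, let

$$\mathrm{Box}(c)=\{p:\delta_s(p)>c_s\text{ for all }s\}.$$

This box is nonempty exactly when $c_s+c_{\bar s}<n$ for all $s$.

## III. Decomposition into Frames

### A. Motivation

An order-preserving move in [1] fixes the middle label of every column and optimizes the rest. The exact method of [1] enumerates these choices. In a volume, the middle labels of the lines parallel to one axis form an entire five-part labeling of an $n\times n$ image, so there are $2^{\Omega(n)}$ choices. A dynamic program that sweeps a plane through the volume has the same difficulty.

Instead, we work from the outside inward. Choose a face of the current box, give that slice the label of its side, and remove it. There are only $O(N^2)$ boxes, so labelings produced in this way are easy to optimize. However, they do not include the following feasible labeling:

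$$\begin{matrix}T&T&R\\ L&C&R\\ L&B&B\end{matrix}$$

Here $T,R,B,L$ are top, right, bottom and left. Each of the four outer slices has to wait for another one. We must understand how complicated such cycles can become in higher dimensions.

### B. Definition of Precedence Graphs

*Proposition 1:* Let $f$ be feasible, let $f_p$ be a side $s$, and let $\delta_s(q)\le\delta_s(p)$. Then either $f_q=s$, or $f_q$ is a side $t$ with $\delta_t(q)<\delta_t(p)$.

*Proof:* The set $S=\{s\}\cup\{t:\delta_t(q)<\delta_t(p)\}$ contains no two opposite sides. Walk from $p$ to $q$ along a shortest grid path. Each step decreases $\delta_t$ for some $t\in S$. Such a step can change the label only by leaving $\bar t$ or entering $t$. Since $\bar t\notin S$, the label stays in $S$. ■

Let $c_s$ be the largest depth $\delta_s$ of a voxel labeled $s$, or $0$ if there is none. By Proposition 1, no center voxel has $\delta_s\le c_s$. Hence the center is exactly $\mathrm{Box}(c)$.

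Now fix any $c$ with $\mathrm{Box}(c)\neq\emptyset$. Its *slices* are the sets $(s,a)=\{p:\delta_s(p)=a\}$ for $1\le a\le c_s$. A voxel outside the box lies in at least one slice, and in at most one per axis. A *precedence graph* is a directed graph on the slices with these properties:

- $(s,a)\to(s,a')$ if and only if $a<a'$;
- there is exactly one arc between any two slices of perpendicular sides;
- there is no arc between slices of opposite sides;
- there is no directed triangle.

A set of pairwise adjacent slices is then linearly ordered. In particular, among the slices containing a voxel there is a first one, which *owns* the voxel. Label each voxel by the side of its owner, and label $\mathrm{Box}(c)$ by $C$.

*Proposition 2:* Every precedence graph gives a feasible labeling, and every feasible labeling is obtained in this way.

*Proof:* Take a precedence graph and two neighbors along axis $i$. They lie in the same slices of the other axes. If neither lies in a slice of axis $i$, their labels agree. Otherwise we can name them $p,q$ so that $p$ lies in a slice $(s,a)$ of axis $i$ and $\delta_s(q)=a+1$. Since $c_s+c_{\bar s}<n$, the voxel $q$ lies in no slice of $\bar s$. If $(s,a)$ owns $p$, then $f_p=s$ and $f_q\ne\bar s$, which is allowed. Otherwise the owner of $p$ precedes $(s,a)$. It then also precedes $(s,a+1)$, if that slice exists, so it owns $q$.

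Conversely, let $f$ be feasible, with center $\mathrm{Box}(c)$, and fix a center voxel $o$. Say that a slice $(s,a)$ *holds* those of its voxels that have label $s$. Every voxel outside the center has one holder. For perpendicular slices $g,h$, let $o_{gh}$ be the voxel that lies in both and agrees with $o$ on the other axes. It lies in no third slice. Put $g\to h$ if $g$ holds $o_{gh}$.

By Proposition 1, $g$ and $h$ cannot both hold voxels of $g\cap h$. So the holder of any voxel precedes every other slice containing that voxel. It remains to exclude directed triangles.

For three slices of different axes, take a voxel lying in exactly these three. Its holder precedes the other two. Any other directed triangle has the form $(s,a)\to(s,a')\to g\to(s,a)$, with $a<a'$ and $g$ a slice of a side $t\perp s$. Then $p=o_{(s,a')g}$ has label $s$ and $q=o_{(s,a)g}$ has label $t$. But $\delta_s(q)<\delta_s(p)$ and $\delta_t(q)=\delta_t(p)$, contradicting Proposition 1. ■

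For $s\perp t$, the slices of these two sides are linearly ordered. Reading a slice of $s$ as a step right and a slice of $t$ as a step up gives a monotone lattice path $\pi_{st}$ from $(0,0)$ to $(c_s,c_t)$. Let $b_t(h)$ be the number of slices of $t$ that precede $h=(s,a)$. Then $h$ corresponds to the edge of $\pi_{st}$ from $(a-1,b_t(h))$ to $(a,b_t(h))$. Moreover, $h$ owns exactly

$$\{p:\ \delta_s(p)=a,\ \ \delta_t(p)>b_t(h)\text{ for all }t\perp s\}. \tag{3}$$

### C. Properties of Precedence Graphs

The next statement is the reason the model is tractable.

*Proposition 3:* Every strongly connected component of a precedence graph consists of slices of at most two axes.

*Proof:* We start with a standard observation from the theory of tournaments. Let $Z$ be strongly connected, and let $v\notin Z$ be adjacent to all of $Z$. Then all arcs between $v$ and $Z$ have the same direction. Otherwise some arc of $Z$ leads from an out-neighbor of $v$ to an in-neighbor of $v$, closing a triangle.

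Consider a component with more than one slice, and a shortest directed cycle in it. The cycle has length at least four and no chord. The slices of one axis span no cycle. So, for an axis $i$ that occurs, the cycle splits into a nonempty set $A$ of slices of axis $i$ and a nonempty remainder $A'$. Every slice of $A$ is adjacent to every slice of $A'$. As there are no chords, $|A|=|A'|=2$, and each of these two pairs is nonadjacent. The cycle therefore has one slice from each of $i^-,i^+,j^-,j^+$, for some axis $j\ne i$.

Let $Z$ be the strong component of this cycle in the subgraph induced by the axes $i$ and $j$. Every slice $v\notin Z$ has a neighbor in $Z$, and all arcs between $v$ and $Z$ have the same direction. This follows from the maximality of $Z$ if $v$ belongs to axis $i$ or $j$, and from the observation otherwise. So the slices outside $Z$ split into a set $Z^{\rm in}$, whose arcs point into $Z$, and a set $Z^{\rm out}$, whose arcs come from $Z$.

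A slice is opposite to at most one of the four sides present in $Z$. Hence any $u\in Z^{\rm out}$ and $v\in Z^{\rm in}$ have a common neighbor $z\in Z$. An arc $u\to v$ would close the triangle $z\to u\to v\to z$. Thus a walk that leaves $Z$ stays in $Z^{\rm out}$, and $Z$ is the whole component. ■

### D. Optimizing with Frames

A *fiber* is a pair of axes $i<j$ together with fixed values $c_t\in\{0,\dots,n\}$ for the sides $t$ of all other axes. Let $F$ be the set of voxels with $\delta_t>c_t$ for all those sides. Name the four remaining sides cyclically,

$$s_1=i^-,\quad s_2=j^-,\quad s_3=i^+,\quad s_4=j^+,$$

with indices modulo four. For perpendicular $s,t$ among them, put

$$\theta_{st}(a,b)=\sum_{p\in F,\ \delta_s(p)=a}U_p(s)\Big([\delta_t(p)>b]-\tfrac12\Big).$$

Each value takes constant time to compute from prefix sums of $U$.

For $k=1,\dots,4$, let $H_k$ be the directed grid on $\{0,\dots,n\}^2$ with the following costs, where $s=s_k$ and $t=s_{k+1}$:

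- the edge $(a-1,b)\to(a,b)$ costs $\theta_{st}(a,b)$;
- the edge $(a,b-1)\to(a,b)$ costs $\theta_{ts}(b,a)$.

Let $c\le c'$ be vectors in this fiber. A *frame* from $c$ to $c'$ consists of four paths, one in each $H_k$, leading from $(c_{s_k},c_{s_{k+1}})$ to $(c'_{s_k},c'_{s_{k+1}})$. Its cost is the total cost of the paths. Apart from their endpoints, the four paths are independent.

*Proposition 4:* Let $\mathrm{Box}(c)\ne\emptyset$. The minimum of $\sum_pU_p(f_p)$ over feasible labelings with center $\mathrm{Box}(c)$ equals the least total cost of a sequence of frames $0=c^0\le c^1\le\dots\le c^r=c$. Different frames may use different fibers.

*Proof:* List the strong components of a precedence graph in topological order. The first $l$ components contain an initial segment of the slices of each side. Let $c^l$ record the lengths of these segments. By Proposition 3, $c^{l-1}$ and $c^l$ lie in a common fiber. The orders between perpendicular sides within the $l$th component give a frame.

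Conversely, take a sequence of frames. Order the slices within each frame by its four paths, and direct the arcs between different frames forward. A directed triangle would have to lie within one frame. But three pairwise adjacent slices of two axes belong to at most two sides, and these are linearly ordered by one path. So we have a precedence graph.

To compare costs, take a slice $h=(s,a)$ of a frame, and let $t,\bar t$ be the sides of the frame's other axis. By (3), $h$ owns the voxels of $F$ with $\delta_s=a$, $\delta_t>b_t(h)$ and $\delta_{\bar t}>b_{\bar t}(h)$. Since $b_t(h)+b_{\bar t}(h)<n$, every voxel satisfies at least one of the last two inequalities. The indicator that both hold is therefore the sum of their indicators minus one. So the voxels owned by $h$ cost

$$\theta_{st}(a,b_t(h))+\theta_{s\bar t}(a,b_{\bar t}(h)).$$

This is the cost of the two edges of the frame that correspond to $h$. ■

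Proposition 4 already gives a polynomial algorithm. There are $O(n^{2d})$ vectors $c$, each with $O(n^4)$ possible predecessors, and the best frame between two vectors consists of four shortest paths. We now replace the factor $n^4$ by $\log n$.

## IV. Computing the Optimal Sequence of Frames

### A. Graph Construction

We advance the four paths of a frame together. When the paths are nearly synchronized, there are few configurations to record. When they are far out of step, we record their positions less often.

Fix a fiber. A *configuration* is a tuple $u=(u_1,\dots,u_4)$ of points $u_k=(x_k,y_k)$ of $H_k$. The *time* of $u_k$ is $|u_k|=x_k+y_k$. Both $y_k$ and $x_{k+1}$ count slices of the side $s_{k+1}$, so we define

$$\mathrm{gap}(u)=\max_k|y_k-x_{k+1}|.$$

For $0\le\ell\le\log_2n$, a configuration is an *$\ell$-state* if all four times are multiples of $2^\ell$ and its gap is at most $4\cdot2^\ell$.

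A fiber has $O(n^4)$ $\ell$-states for each $\ell$. There are $O(n^2/2^\ell)$ choices of $u_1$. For $k=2,3$ there are $O(2^\ell)$ choices of $x_k$ and $O(n/2^\ell)$ choices of $y_k$. Finally, there are $O(2^\ell)$ choices of $x_4$ and $O(1)$ choices of $y_4$, because $y_4$ must be close to $x_1$.

The nodes of the graph $\mathcal G$ are the states of all fibers and all levels. A configuration that is a state at several levels is a single node. A configuration of gap zero determines a vector $c\in\{0,\dots,n\}^{2d}$. We identify it with $c$, so these nodes are shared between fibers.

An *$\ell$-arc* joins two $\ell$-states of one fiber that differ in a single point $u_k$, whose time increases by $2^\ell$. Its weight is the distance between the two points in $H_k$.

*Proposition 5:* The distance from $0$ to $c$ in $\mathcal G$ is the least cost of a sequence of frames from $0$ to $c$.

*Proof:* Cut a path of $\mathcal G$ at its nodes of gap zero. Each piece stays in one fiber and defines a frame of the same cost.

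For the converse, take a frame from $c$ to $c'$, with paths $P_1,\dots,P_4$. We construct a path of $\mathcal G$ from $c$ to $c'$ along which each $u_k$ advances on $P_k$. Its weight is then at most the cost of the frame. Let $m=\min_k(c'_{s_k}-c_{s_k})$. By cyclic symmetry, assume that $s_1$ attains the minimum.

*Step 1: a schedule with gap at most $m$.* We maintain the equalities $y_1=x_2$, $y_2=x_3$ and $y_3=x_4$. There are then five counters $z_0,\dots,z_4$, with $u_k=(z_{k-1},z_k)$. Each unfinished path *requests* the counter that its next edge increments.

Unless all paths are finished, some counter is requested by every path that uses it. Indeed, suppose that $P_k$ requests $z_k$, the other case being symmetric. Take the largest $k'\ge k$ such that $P_k,\dots,P_{k'}$ all request their second counters. If $k'=4$, the counter $z_4$ qualifies. Otherwise $P_{k'+1}$ is unfinished, since $z_{k'}$ has not reached its final value. By maximality it requests $z_{k'}$, which qualifies.

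Repeatedly increment such a counter. This leads from $c$ to $c'$, and each increment advances one or two points by one edge. The gap is always $|z_4-z_0|$, which is at most $m$ because both counters lie between $c_{s_1}$ and $c'_{s_1}$.

*Step 2: rounding the schedule.* Choose $\ell$ with $2^\ell\le\max(m,1)<2^{\ell+1}$. Each $P_k$ has at least $2m$ edges, so it contains a point whose time is a multiple of $2^\ell$. Round each point in the schedule to the nearest such point on its path, breaking ties toward the start. This moves it by fewer than $2^\ell$ edges.

An increment now advances at most two rounded points, each by $2^\ell$ edges. Perform these advances one after the other. Throughout, every point is within $2^\ell$ edges of its unrounded position before the increment. The gap is thus at most $m+2\cdot2^\ell\le4\cdot2^\ell$. We obtain a path of $\ell$-arcs, along which each $u_k$ goes from the first to the last point of $P_k$ with time divisible by $2^\ell$.

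*Step 3: the two ends.* Start at $c$. For $r=0,\dots,\ell-1$, advance each point in turn from the first time divisible by $2^r$ to the first time divisible by $2^{r+1}$. Each advance has length $0$ or $2^r$. All points stay within $2^{r+1}$ edges of their starting positions, so the gap is at most $4\cdot 2^r$. The nontrivial advances are therefore $r$-arcs. They lead to the start of the path from Step 2. Symmetrically, arcs of decreasing levels lead from the end of that path to $c'$. ■

### B. Computing Shortest Paths

The graph has $O(n^{2d}\log n)$ nodes but many more arcs. We relax the arcs in groups. A *bundle* consists of all arcs with the same fiber, level $\ell$, moving index $k$, three fixed points, and starting time $\tau$ of $u_k$. Each $\ell$-state is a tail in at most four bundles of level $\ell$, and a head in at most four.

A real matrix $A$ is *Monge* if

$$A[x,y]+A[x+1,y+1]\le A[x,y+1]+A[x+1,y]\quad\text{for all }x,y.$$

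This property is preserved by taking submatrices, adding constants to rows, and taking $(\min,+)$ products [12]. Given constant-time access to its entries, all column minima of an $a\times b$ Monge matrix can be found in $O(a+b)$ time [8].

To avoid infinite entries, we permit illegal steps at a high price. Let $W$ bound the absolute values of all edge costs, and put $M=4dnW+1$. For a grid $H_k$, a time $0\le\tau<2n$, and $x,x'\in\{0,\dots,n\}$, define

$$A_\tau[x,x']=M(x'-x)(x'-x-1)+e_\tau(x,x').$$

Here $e_\tau(x,x')$ is the cost of the edge from $(x,\tau-x)$ to $(x',\tau+1-x')$ if $H_k$ has that edge, and $0$ otherwise. The first term contributes $-2M$ to the left side minus the right side of the Monge inequality. The second contributes at most $4W$. Hence $A_\tau$ is Monge.

For each bundle, join every tail to every head, with weights from the $(\min,+)$ product $A_\tau\cdots A_{\tau+2^\ell-1}$. This does not change the distance from $0$ to any vector $c$. To see this, note that a path of $\mathcal G$ expands into at most $4dn$ unit steps. If all of them have $x'-x\in\{0,1\}$, they are monotone and remain inside the grids, so they are real edges. Such a path weighs at most $4dnW$, and one exists for every $c$. A path with any other step weighs at least $2M-4dnW>4dnW$.

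Finally, define the potential of a node by

$$\Psi=\tfrac12\sum_k|u_k|+\sum_{t\notin\{s_1,\dots,s_4\}}c_t .$$

At a shared node this equals $\sum_sc_s$, whichever fiber is used. All tails of a bundle have the same potential, and its heads have a larger one.

**Algorithm 1: Exact optimization of the $(2d+1)$-part model**

1. Compute $U$ and its prefix sums.
2. For each fiber and grid, compute the products of the $A_\tau$ over all dyadic time intervals.
3. Set $G(0)=0$, and set $G=\infty$ at all other nodes.
4. Process the bundles by increasing potential of their tails. In each bundle, discard tails with $G=\infty$, add $G$ to the rows of the weight matrix, and update the heads with the column minima.
5. Minimize $G(c)+\Phi(\mathrm{Box}(c))$ over nonempty boxes. Trace back the frames and label the voxels by (3).

*Theorem 1:* For every fixed $d\ge 2$, Algorithm 1 finds a feasible labeling of minimum energy (1) in $O(N^2\log N)$ operations.

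*Proof:* The values at the tails of a bundle are final when it is processed. So $G(c)$ is the distance from $0$ to $c$, and correctness follows from Propositions 4 and 5.

There are $O(n^{2d-4})$ fibers. In each, Step 2 computes $O(n)$ products, at cost $O(n^3)$ each by the direct method. States and bundles can be enumerated, and stored in arrays, using the parameters by which we counted the states. Bucket sorting orders the bundles. Each bundle takes time linear in its number of tails and heads, which sums to $O(n^4)$ per fiber and level. The total is $O(n^{2d}\log n)$, and this also covers Steps 1 and 5. ■

## V. A Barrier to Subquadratic Time

Recent preprints refute several common hardness hypotheses, including the strong exponential time hypothesis (see [13, Sec. 1.3]). We therefore state our result as a reduction, and we start from general formulas over AND, OR and NOT.

*Theorem 2:* Fix $d\ge3$ and $0<\varepsilon\le1$. Suppose that the minimum of (1) can be computed in time $O(N^{2-\varepsilon})$ when $\Phi=0$, all $w_{pq}=1$, and the data terms are nonnegative integers of size $O(n^2)$. Then satisfiability of formulas of size $S$ with $\nu$ variables can be decided in time $2^{(1-\varepsilon/2)\nu}S^{O(1)}$.

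For $S=2^{o(\nu)}$ this would beat exhaustive search by an exponential factor. We know of no such algorithm, and it would imply strong circuit lower bounds [11].

### A. Encoding a Formula by Paths

Number the sides $1,\dots,\kappa$, where $\kappa=2d$. Split the variables evenly into $\kappa$ groups, one per side, and write an assignment as $v=(v_1,\dots,v_\kappa)$.

By Spira's theorem [14], a formula of size $S$ can be converted in polynomial time into an equivalent one of depth $\Delta=O(\log S)$. We may take it to be a complete binary tree of AND and OR gates with literals at the leaves.

Consider a family of monotone paths $\pi_{st}$ from $(0,0)$ to $(R,R)$, one for each perpendicular pair $s<t$. It orients the pairs of slices as in Sec. III-B. Call the family *consistent* if no directed triangle results. A linear order of all slices that respects depth within each side induces a consistent family, which we call its *traces*.

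*Proposition 6:* Let $d\ge3$, and let $\varphi$ be such a formula of depth $\Delta$. There are an integer $R\le(3\kappa+3)^\Delta$ and sets $\Gamma_{st}(v_s,v_t)$ of edges of the grid $\{0,\dots,R\}^2$ with the following properties for every assignment $v$.

(a) If $v$ satisfies $\varphi$, some linear order has each trace $\pi_{st}$ inside $\Gamma_{st}(v_s,v_t)$.

(b) If a consistent family has each $\pi_{st}$ inside $\Gamma_{st}(v_s,v_t)$, then $v$ satisfies $\varphi$.

(c) No edge of $\Gamma_{st}(v_s,v_t)$ touches a point $(0,b)$ with $b>0$.

Each set is computable in time polynomial in $(3\kappa+3)^\Delta$ and $\nu$.

*Proof:* We use induction on the depth. Enlarging an AND gadget as described below ensures that $R=(3\kappa+3)^\Delta$ exactly, so the two children of a gate have the same size $R'$.

*Literal.* Take $R=1$. Let $\Gamma_{st}$ be the path that goes right and then up. Make it empty instead if the literal belongs to group $s$ or $t$ and is false. The order $1,2,\dots,\kappa$ gives (a), and (b) and (c) are immediate.

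*AND.* Place the gadgets of the two children one after the other along the diagonal. Append copies of the path that goes right and then up until the size is $R=(3\kappa+3)R'$. Every path passes through all the junctions, so the three properties are inherited.

*OR.* Let the children be $\varphi_0,\varphi_1$. Put $L=3R'$ and $R=(\kappa+1)L$. For $z\in\{0,1\}$, define a *base order* by sorting the slices $(s,x)$ by the key $x+zLs$, with ties broken by $s$. For $s<t$, the slice $(s,x)$ then precedes $(t,y)$ exactly when $x-y\le\lambda$, where $\lambda=zL(t-s)$.

The keys in $(\kappa L,\kappa L+R']$ form a block of the base order, with $R'$ consecutive slices of each side. The base trace crosses this block between two opposite corners of an $R'\times R'$ square. Replace that part of the trace by the gadget of $\varphi_z$, and call the result $\Gamma^z_{st}$. Set $\Gamma_{st}=\Gamma^0_{st}\cup\Gamma^1_{st}$.

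Each base trace starts with a step right, and the square has first coordinates at least $L$. This gives (c). For (a), choose a satisfied child $\varphi_z$, and rearrange the block of the base order according to the order for $\varphi_z$.

For (b), we first show that each path uses a single value of $z$. All points $(a,b)$ of $\Gamma^0_{st}$ have $|a-b|\le R'$. Those on the lines $b=0$ and $a=R$ are just the endpoints of its first and last edges. All points of $\Gamma^1_{st}$ off these two lines have $a-b\ge L-R'>R'$. The two sets thus meet only in their first and last edges. So $\pi_{st}$ lies in $\Gamma_{st}^z$ for a single value $z=z_{st}$.

Put $\lambda_{st}=z_{st}L(t-s)$. The path $\pi_{st}$ differs from the base trace only within the square. Therefore

$$\begin{aligned}x-y\le\lambda_{st}-R'&\ \Longrightarrow\ (s,x)\to(t,y),\\ x-y\ge\lambda_{st}+R'&\ \Longrightarrow\ (t,y)\to(s,x).\end{aligned}\tag{4}$$

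Take pairwise perpendicular sides $r<s<t$, and put $y=2R'+1$. Consider the slices

$$(r,\ y+\lambda_{rs}+\lambda_{st}\mp2R'),\qquad(s,\ y+\lambda_{st}\mp R'),\qquad(t,\ y).$$

All their depths lie between $1$ and $R$. With the upper signs, (4) directs the first slice to the second and the second to the third. Consistency directs the first to the third, so (4) gives $\lambda_{rs}+\lambda_{st}-2R'<\lambda_{rt}+R'$. With the lower signs all these arcs are reversed, and we get $\lambda_{rs}+\lambda_{st}+2R'>\lambda_{rt}-R'$.

Thus $|\lambda_{rs}+\lambda_{st}-\lambda_{rt}|<L$. The expression inside is a multiple of $L$, so it is zero. This means

$$(s-r)z_{rs}+(t-s)z_{st}=(t-r)z_{rt},$$

which forces the three bits to be equal.

Since $d\ge3$, any two perpendicular pairs are linked by a chain of such triples. Indeed, two pairs with a common side either lie in one triple, or are linked through a side of a third axis; and the graph of perpendicular sides is connected. Hence all $z_{st}$ have one value $z$. The parts of the paths inside the squares then form a consistent family for $\varphi_z$, and (b) follows by induction. ■

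### B. Encoding the Paths by Data Terms

*Proof of Theorem 2:* After adding dummy variables, each group has $\mu=2^{\lceil\nu/\kappa\rceil}$ assignments. Number them $1,\dots,\mu$. Put $K=R+1$, $m=K(\mu+1)$ and $n=2m+1$. Let $o$ be the middle voxel. If $f_o=C$, then all $c_s\le m$.

For each perpendicular pair $s<t$, declare the following edges of $\{0,\dots,m\}^2$ to be *permitted*:

- the edges along the line $b=0$;
- the edges along the lines $a=Kv$, for $1\le v\le\mu$;
- the edges of $\Gamma_{st}(v,v')$ translated by $(Kv,Kv')$, for $1\le v,v'\le\mu$.

Call a labeling with $f_o=C$ *good* if all its paths $\pi_{st}$ use only permitted edges, and each $c_s$ has the form $Kv_s+R$ with $1\le v_s\le\mu$.

A good labeling exists if and only if $\varphi$ is satisfiable. Given a satisfying $v$, take the first $Kv_1$ slices of side $1$, then the first $Kv_2$ slices of side $2$, and so on. Follow them by the order from Proposition 6(a). This linear order defines a precedence graph, and its labeling is good.

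Conversely, follow a path $\pi_{st}$ of a good labeling backward from $(Kv_s+R,Kv_t+R)$. Until its first coordinate drops to $Kv_s$, it can use only edges of the translated $\Gamma_{st}(v_s,v_t)$. By (c), it then stands at $(Kv_s,Kv_t)$. These final parts of the paths form a consistent family, so $v$ satisfies $\varphi$ by (b).

Next we express goodness by data terms. Assume $f_o=C$. For $s\perp t$, $1\le a\le m$ and $1\le b\le m+1$, take the voxel with $\delta_s=a$ and $\delta_t=b$ that agrees with $o$ on the other axes. Let $I_{st}(a,b)$ indicate that it has label $s$, and put $I_{st}(a,0)=0$. By (3),

$$I_{st}(a,b)=[\,a\le c_s\ \text{ and }\ b_t((s,a))<b\,].$$

So $I_{st}(a,b+1)-I_{st}(a,b)$ indicates that $\pi_{st}$ uses the edge $(a-1,b)\to(a,b)$. Vertical edges are treated by exchanging $s$ and $t$. Also $I_{st}(a,m+1)=[c_s\ge a]$, and differences of these indicators test the value of $c_s$.

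Count the nonpermitted edges used, plus the sides whose $c_s$ has the wrong form. This count is thus an affine function of the indicators $[f_p=s]$. Its coefficients are integers whose absolute values sum to $O(n^2)$. Add a penalty of size $O(n^2)$ for $f_o\neq C$, large enough to make the total positive in that case. The resulting function is zero on good labelings and positive on all other feasible labelings.

Using (2), adjust the data terms to cancel the smoothness terms with $w_{pq}=1$. Then add a constant to make the data terms nonnegative. The minimum energy equals a known number if $\varphi$ is satisfiable, and is larger otherwise.

Finally, $R=S^{O(1)}$, so $N=O((\mu R)^d)=2^{\nu/2}S^{O(1)}$. The instance can be built in time $2^{\nu/2}S^{O(1)}$. Running the assumed algorithm on it gives the claimed bound. ■

## VI. Conclusions

The tractability of the five-part model does not depend on the image being planar. In every dimension, a feasible labeling with a nonempty center decomposes into frames that each involve two axes. For fixed $d$ this gives an exact $O(N^2\log N)$ algorithm on cubic grids. From three dimensions on, a smaller exponent would yield an exponential speedup for formula satisfiability.

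The results are theoretical. The algorithm also uses $O(N^2\log N)$ memory, which rules out large volumes, and we report no experiments. It remains open whether near-linear memory suffices, as it does in the plane [4], and whether the relaxed constraints behind the trapezoid prior of [1] have a tractable analogue in three dimensions.

## References

[1] X. Liu, O. Veksler, and J. Samarabandu, "Order-preserving moves for graph-cut-based optimization," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 32, no. 7, 2010.

[2] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 23, no. 11, pp. 1222–1239, 2001.

[3] P. Felzenszwalb and O. Veksler, "Tiered scene labeling with dynamic programming," in *Conference on Computer Vision and Pattern Recognition*, 2010.

[4] J. Bai, Q. Song, O. Veksler, and X. Wu, "Fast dynamic programming for labeling problems with ordering constraints," in *Conference on Computer Vision and Pattern Recognition*, 2012, pp. 1728–1735.

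[5] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 25, pp. 1333–1336, 2003.

[6] A. Delong and Y. Boykov, "Globally optimal segmentation of multi-region objects," in *International Conference on Computer Vision*, 2009.

[7] E. Strekalovskiy and D. Cremers, "Generalized ordering constraints for multilabel optimization," in *International Conference on Computer Vision*, 2011.

[8] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm," *Algorithmica*, vol. 2, pp. 195–208, 1987.

[9] A. Apostolico, M. Atallah, L. Larmore, and S. McFaddin, "Efficient parallel algorithms for string editing and related problems," *SIAM Journal on Computing*, vol. 19, no. 5, pp. 968–988, 1990.

[10] J. Fakcharoenphol and S. Rao, "Planar graphs, negative weight edges, shortest paths, and near linear time," *Journal of Computer and System Sciences*, vol. 72, no. 5, pp. 868–889, 2006.

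[11] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams, "Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made," in *Symposium on Theory of Computing*, 2016. arXiv:1511.06022.

[12] R. Burkard, B. Klinz, and R. Rudolf, "Perspectives of Monge properties in optimization," *Discrete Applied Mathematics*, vol. 70, no. 2, pp. 95–161, 1996.

[13] K. Bringmann and E. Gorbachev, "Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations," arXiv:2612.27091, 2026.

[14] P. M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," in *Fourth Hawaii International Conference on System Sciences*, 1971, pp. 525–527.
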